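\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathsf D}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Repeated entries and adaptive confidence sets for matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many repeated entries are needed for honest, rank-adaptive confidence sets in matrix completion when the error variance is unknown and the statistician chooses the entries, possibly sequentially. Consider $m\times m$ matrices of rank at most $k\le n/m$ and $n$ observations, of which at most $w$ pairs fall on the same entry. For $m\log m\le n\le m^2/\log^2m$ we prove that such sets exist if and only if $w+n/k\gtrsim n^2/m^2$. Thus no repetition is needed when $kn\lesssim m^2$. When $kn\gg m^2$, every design needs as many coincident pairs, in order of magnitude, as uniform sampling with replacement produces by chance. We also find the optimal diameter for every $w$, up to constants at matrices of bounded rank and up to logarithmic factors in general.
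\end{abstract}

\section{Introduction}
Matrix completion is the problem of inferring a low rank matrix $M\in\mathbb R^{m\times m}$ from noisy measurements
\begin{equation}\label{model}
Y_t=M_{e_t}+\epsilon_t,\qquad t=1,\dots,n,
\end{equation}
of some of its entries $e_t\in[m]^2$. In the \emph{trace regression model} the entries are drawn uniformly with replacement. In the \emph{Bernoulli model} each entry is observed once with probability $n/m^2$, and otherwise not at all. In both models a bounded matrix of rank $k_0$ can be estimated with mean squared error per entry of order $k_0m/n$, up to at most a logarithm, without knowing $k_0$ \cite{KLT,Klopp}.

Carpentier, Klopp, L\"offler and Nickl \cite{CKLN} discovered that the two models differ when it comes to confidence sets under unknown error variance. In the trace regression model about $n^2/m^2$ entries are seen twice, and these yield an honest set whose diameter adapts to the rank. In the Bernoulli model, honesty over rank $k\le m^{1/3}$ forces a normalised squared diameter of at least $\sqrt k\,m/n$, even at matrices of rank one. They attribute this to the absence of repeated samples, and suggest that recommender systems should ask users to rate items more than once.

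A statistician who can request a second rating can presumably also choose which first ratings to request. This raises the question that we answer here: \emph{if the entries may be chosen freely, how much repetition is needed?} We measure repetition by the number of \emph{coincidences},
\[
W=\#\{(s,t):\ s<t,\ e_s=e_t\}.
\]
If no entry is observed more than twice, $W$ is the number of second ratings. For any bounded multiplicity it is of the order of the number of repeated observations.

We optimise over all designs with $W\le w$, including those that choose each entry after seeing the earlier responses, and over all confidence sets that are honest for rank $k$. We show that the smallest normalised squared diameter at rank $k_0$ is
\begin{equation}\label{rate}
\frac{k_0m}{n}+\Big(w+\frac{n}{kk_0}\Big)^{-1/2}.
\end{equation}
A non-sequential design attains \eqref{rate} for all $k_0$ at once, with a set computed from three singular value decompositions. The lower bound matches up to constants for bounded $k_0$ when $n\le m^2/\log^2m$, and up to a factor $\log m\,\log^2(2k_0)$ in general. In this sense one coincidence is worth $kk_0$ well placed distinct entries.

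The resulting criterion for adaptation contains no logarithms. If $kn\lesssim m^2$, adaptive sets exist without a single repetition, so in this range the obstruction found in \cite{CKLN} is removed by moving part of the sample into one block. For example, when $n=m^{3/2}$ and $k=m^{1/3}$, the squared diameter at rank one drops from at least $m^{-1/3}$ to the estimation rate $m^{-1/2}$. If $kn\gg m^2$, then $w\gtrsim n^2/m^2$ is necessary for every design, and the trace regression model has no coincidences to spare.

The closest earlier work is \cite{CKLN}, which treats the two uniform designs. For known variance, computable sets in the Bernoulli model are given in \cite{CKL}. Repeated entries are used in \cite{LCV} to divide a budget among several matrices. Baraud \cite{Baraud} showed that an unknown variance obstructs adaptive confidence balls in regression. On the technical side, Brennan, Bresler and Huang \cite{BBH} study when a \emph{fixed} set of entries of a Wishart matrix looks independent, and show the role of four-cycles for bipartite patterns. He \cite{He} uses hypercontractivity of quadratic forms to bound the number of adaptive queries needed to test MAX-CUT. Our problem requires a bound on every term in the expansion of a likelihood ratio, for entries that are both chosen sequentially and repeated. This is Proposition \ref{chaos}.

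Section \ref{sec:def} defines the minimax diameter. Section \ref{sec:upper} gives the design and the confidence set, and Section \ref{sec:lower} gives the lower bound and the criterion for adaptation. After some conclusions, the proofs follow in Sections \ref{sec:proofs} and \ref{sec:aux}.

\subsection{Notation \& assumptions}
We write $[m]=\{1,\dots,m\}$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the operator, Frobenius, nuclear and entrywise maximum norms. The Frobenius diameter of a set $C_n$ is $|C_n|_F$. Let
\[
\mathcal A(a,k)=\{A\in\mathbb R^{m\times m}:\ \|A\|_\infty\le a,\ \rank A\le k\}.
\]
A \emph{design} chooses $e_t$ as a measurable function of $Y_1,\dots,Y_{t-1}$ and of a random seed $\omega$ whose law does not depend on the parameters. As in the Bernoulli model of \cite{CKLN}, the errors are bounded and homoscedastic, and their law may vary from entry to entry.

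\begin{Assumption}\label{noise}
Each entry $e$ has an error law $Q_e$ on $[-U,U]$ with mean zero and variance $\sigma^2$, where $\sigma^2$ does not depend on $e$. Given $\omega,Y_1,\dots,Y_{t-1}$, the error $\epsilon_t$ has law $Q_{e_t}$.
\end{Assumption}

The bounds $a,U>0$ are known, while $\sigma^2$ and the $Q_e$ are not. We fix a level $\alpha\in(0,1/3)$. Constants $c,C,K_1,K_2,\dots$ are positive and depend only on $a,U,\alpha$, and $m$ is assumed to exceed such a constant. We set $0^{-1/2}=\infty$. Throughout,
\begin{equation}\label{range}
m\log m\le n\le m^2,\qquad 1\le k_0\le k\le\sqrt n/8,\qquad k_0\le n/m .
\end{equation}
Since $n/m\le\sqrt n$, this includes all ranks $k=o(n/m)$, that is, all ranks at which consistent estimation is possible.

\section{Minimax diameter over sampling designs}\label{sec:def}
Let $\Theta(k)$ be the set of parameters $\theta=(M,(Q_e))$ with $M\in\mathcal A(a,k)$ and $(Q_e)$ as in Assumption \ref{noise}. For an integer $w\ge0$, let $\mathcal X(n,w)$ be the class of designs with $n$ observations for which $W\le w$ whatever the seed and the responses. A design with fewer observations can be padded with new entries.

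\begin{Definition}
A confidence set $C_n=C_n(\omega,Y_1,\dots,Y_n)$ is \emph{honest} for $\Theta(k)$ if $\PP_\theta(M\in C_n)\ge1-\alpha$ for all $\theta\in\Theta(k)$. It has \emph{size $\delta$ at rank $k_0$} if
\[
\sup_{\theta\in\Theta(k_0)}\PP_\theta\big(|C_n|_F^2>m^2\delta\big)\le\alpha .
\]
We write $\D=\D(n,w,k_0,k)$ for the infimum of these sizes over all designs in $\mathcal X(n,w)$ and all sets that are honest for $\Theta(k)$. A sequence of confidence sets, indexed by $m\to\infty$, is \emph{adaptive} if for some fixed $K$ it has size $Kk_0m/n$ at every rank $1\le k_0\le k$.
\end{Definition}

The benchmark $k_0m/n$ is the same as for uniform sampling. Theorem \ref{lower} shows that no design improves on it.

\section{A block design}\label{sec:upper}
Put $s=\lceil\sqrt n/2\rceil$, $w'=\min(w,\lfloor n/8\rfloor)$ and $p=n/(8m^2)$. The design has three parts.
\begin{enumerate}
\item Observe every entry of a fixed $s\times s$ block once.
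\item Observe $w'$ fixed entries of the block a second time.
\item Assign each entry of the whole matrix independently to a set $\Omega_1$, to a set $\Omega_2$ or to neither, with probabilities $p$, $p$ and $1-2p$. If $|\Omega_1\cup\Omega_2|\le n/2$, observe the entries of $\Omega_1\cup\Omega_2$ that lie outside the block. Otherwise stop and set $C_n=\mathbb R^{m\times m}$.
\end{enumerate}
This uses at most $s^2+n/8+n/2\le n$ observations and has $w'\le w$ coincidences. We write $Y_e$ for the first measurement of entry $e$, and $Y'_e$ for the second if there is one.

\subsection{Two confidence intervals for the error variance}
Let $X$ be the matrix of first measurements in the block, divided by $\sqrt s$. For a constant $\tau$, let $\hat k$ be the number of singular values of $X$ that exceed $\tau$, and let $R$ be the matrix obtained by setting those singular values to zero. Define
\[
T(A)=\|AA^T\|_F^2-\frac2s\|A\|_F^4,\qquad
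\hat\sigma_1^2=\frac{\|R\|_F^2}{s},\qquad
\hat h_1=\frac{K_1}{s}\sqrt{k\big(|T(R)|+\hat k+1\big)} .
\]
The function $T$ is a form of the classical sphericity statistic \cite{John,LW}. Here it bounds the part of $\hat\sigma_1^2$ that comes from signal lying below the threshold.

\begin{Proposition}\label{block}
There are constants $\tau,K_1,C$ such that for every $\theta\in\Theta(k)$, with probability at least $1-\alpha/5$,
\[
|\hat\sigma_1^2-\sigma^2|\le\hat h_1\le\frac Cs\sqrt{k(\rank M+1)} .
\]
\end{Proposition}

If $w'\ge1$, the repeated entries give a second estimate $\hat\sigma_2^2=(2w')^{-1}\sum_e(Y_e-Y_e')^2$, with half-width $\hat h_2=K_2/\sqrt{w'}$. If $w'=0$, put $\hat h_2=\infty$. Let $(\hat\sigma^2,\hat h)$ be the pair with the smaller half-width.

\subsection{A non-asymptotic confidence set}
We combine singular value thresholding \cite{Chatterjee,KLT} with risk estimation on held-out data \cite{RvdV,CKLN}. For $j=1,2$ let $Y^{(j)}$ be the matrix with entries $p^{-1}Y_e\mathbf 1\{e\in\Omega_j\}$. Set its singular values not exceeding $\Lambda=K_3\sqrt{m/p}$ to zero, and clip the entries of the result to $[-a,a]$. Call this matrix $\hat M^{(j)}$. Let $\hat M$ equal $\hat M^{(2)}$ on $\Omega_1$ and $\hat M^{(1)}$ elsewhere. Put
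\[
\hat r(v)=\frac{1-p}{pm^2}\Big[\sum_{e\in\Omega_2}\big((Y_e-\hat M^{(1)}_e)^2-v\big)+\sum_{e\in\Omega_1}\big((Y_e-\hat M^{(2)}_e)^2-v\big)\Big]
\]
and
\begin{equation}\label{set}
C_n=\Big\{A\in\mathbb R^{m\times m}:\ \frac{\|A-\hat M\|_F^2}{m^2}\le\hat r(\hat\sigma^2)+4\hat h+\frac{K_4}{\sqrt n}\Big\}.
\end{equation}

\begin{Theorem}\label{upper}
For suitable constants $K_2,K_3,K_4$, the set \eqref{set} is honest for $\Theta(k)$. At every rank $1\le k_0\le k$ it has size
\[
C\Big(\frac{k_0m}{n}+\min\Big\{\frac1{\sqrt w},\sqrt{\frac{kk_0}{n}}\Big\}\Big).
\]
\end{Theorem}

\section{Arbitrary sequential designs}\label{sec:lower}
A sequential design can follow up rows that appear correlated, or return to entries that gave unusual values. The next theorem limits what such strategies can gain.

\begin{Theorem}\label{lower}
For every $w\ge0$,
\begin{equation}\label{low1}
\D\ge c\Big(\frac{k_0m}{n}+\min\Big\{\frac1{\sqrt w},\ \frac{\sqrt{kk_0/n}}{\log m\,\log^2(2k_0)}\Big\}\Big).
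\end{equation}
If $k\ge\log^2m$ or $n\le m^2/\log^2m$, then also
\begin{equation}\label{low2}
\D\ge c\Big(\frac{k_0m}{n}+\min\Big\{\frac1{\sqrt w},\sqrt{\frac kn}\Big\}\Big).
\end{equation}
\end{Theorem}

\begin{Corollary}\label{criterion}
Let $m\to\infty$, with $m\log m\le n\le m^2/\log^2m$ and $1\le k\le n/m$. There are designs in $\mathcal X(n,w)$ with adaptive confidence sets that are honest for $\Theta(k)$ if and only if
\[
\liminf_{m\to\infty}\ \frac{m^2}{n^2}\Big(w+\frac nk\Big)>0 .
\]
\end{Corollary}

Indeed, the condition says that $\min\{w^{-1/2},\sqrt{k/n}\}=O(m/n)$. It is sufficient by Theorem \ref{upper} and necessary by \eqref{low2} with $k_0=1$. Taking $k=\lfloor n/m\rfloor$, we see that adaptation to all estimable ranks is possible without repetition exactly when $n=O(m^{3/2})$.

The proof of Theorem \ref{lower} changes a random matrix one rank-one term at a time. The likelihood ratio of one change is a sum over the even subgraphs of the sampling graph, as in the high temperature expansion of a spin glass \cite{ALR}. For a fixed design its terms are orthogonal. For a sequential design the graph depends on the data, and we use the following estimate instead.

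Let $V$ be the disjoint union of the rows and the columns, and identify an entry with the subset of $V$ that consists of its row and its column. For $I\subset[n]$ let $\partial I$ be the symmetric difference of the sets $e_t$, $t\in I$.

\begin{Proposition}\label{chaos}
Let $(\mathcal F_t)_{t=0}^n$ be a filtration. Let $e_1,\dots,e_n\in[m]^2$ be predictable, with at most $w\le n$ coincidences, and let $\eta_1,\dots,\eta_n$ be martingale differences with $|\eta_t|\le1$. Put
\[
Z_\ell=\sum_{I\subset[n],\ |I|=\ell,\ \partial I=\emptyset}\ \prod_{t\in I}\eta_t .
\]
Then $Z_\ell=0$ for odd $\ell$, and for an absolute constant $C_0$,
\[
\E Z_2^2\le C_0w,\qquad \E Z_\ell^2\le\big(C_0\min(\ell,\log m)\sqrt n\big)^\ell\quad(\ell\ge2).
\]
\end{Proposition}

\section{Conclusions}
Repeated entries and a fully observed block are two ways to learn the error variance. At matrices of bounded rank, and under the condition for \eqref{low2}, no combination of them and no sequential rule beats the better of the two by more than a constant factor. For a recommender system with $kn\lesssim m^2$, a panel of users who rate a common list of items can replace second ratings. When $kn\gg m^2$, nothing can replace them.

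For growing $k_0$ our bounds on $\D$ differ by logarithmic factors, which we have not determined. Corollary \ref{criterion} is unaffected by this gap. The upper bound relies on the common variance, since it carries an estimate from one block to the whole matrix. The lower bound, like that of \cite{CKLN}, uses error laws that vary between entries. We have treated square matrices only.

\section{Proofs}\label{sec:proofs}
We use three known inequalities.
\begin{itemize}
\item[(F1)] If a $d\times d$ matrix $A$ has independent centred entries that are bounded by $K$ and have variance at most $v$, then $\PP(\|A\|>C\sqrt{dv}+x)\le2d\exp(-x^2/(CK^2))$ for all $x>0$, with $C$ absolute. This is \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the self-adjoint dilation.
\item[(F2)] If $f$ is a differentiable convex function of independent variables, each confined to an interval of length $l$, then $\Var f\le l^2\,\E|\nabla f|^2$ \cite[Theorem 3.17]{BLM}.
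\item[(F3)] If $f$ is a polynomial of degree at most $d$ in independent uniform signs, then $\|f\|_{L^q}\le(q-1)^{d/2}\|f\|_{L^2}$ for $q\ge2$ \cite[Theorem 9.21]{OD}.
\end{itemize}

\subsection{Proof of Proposition \ref{block}}
\begin{proof}
Let $G=X-\E X$. By (F1), $\E\|G\|^6\le C$, so we can fix $\tau$ with $\PP(\|G\|>\tau)\le\alpha/10$. Split the singular value decomposition of $\E X$ as $N+N'$, where $N'$ contains the singular values larger than $2\tau$. The matrix $N$ is deterministic, and $\|N\|\le2\tau$. Put $R_0=N+G$.

\smallskip\noindent\textbf{Step I: Comparison of $R$ with $R_0$.}
Suppose that $\|G\|\le\tau$. Weyl's inequality gives $\rank N'\le\hat k\le\rank M$. Hence $R-R_0=N'-(X-R)$ has rank at most $2\hat k$. Since $\|R\|\le\tau$ and $\|R_0\|\le3\tau$, we get $\|R-R_0\|_*\le8\tau\hat k$. The gradients of $\|A\|_F^2$ and $T(A)$ are $2A$ and $4AA^TA-8s^{-1}\|A\|_F^2A$. Both have bounded operator norm on $\{\|A\|\le3\tau\}$. Therefore
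\begin{equation}\label{cmp}
\big|\|R\|_F^2-\|R_0\|_F^2\big|+|T(R)-T(R_0)|\le C\hat k .
\end{equation}

\smallskip\noindent\textbf{Step II: Moments of $R_0$.}
We have $\E\|R_0\|_F^2=\|N\|_F^2+s\sigma^2=O(s)$. Now expand $\E\tr(R_0R_0^TR_0R_0^T)$ by degree in $G$. The linear terms vanish. Since $\E GG^T=\E G^TG=\sigma^2I$, the four quadratic terms with cyclically adjacent factors $G$ contribute $4\sigma^2\|N\|_F^2$. The other two contribute $2\sigma^2\|N\|_F^2/s=O(1)$. The cubic terms contribute $4\sum_eN_e\E G_e^3$, whose modulus is at most $4U^3s^{-1/2}\|N\|_F=O(1)$. The quartic term is $2(s-1)\sigma^4+\sum_e\E G_e^4=2s\sigma^4+O(1)$. Thus
\begin{align*}
\E\|R_0R_0^T\|_F^2&=\|NN^T\|_F^2+4\sigma^2\|N\|_F^2+2s\sigma^4+O(1)\\
&=T(N)+\frac2s\big(\E\|R_0\|_F^2\big)^2+O(1).
\end{align*}
Both $\|R_0\|_F^2$ and $\|R_0R_0^T\|_F^2$ are convex in $G$, being powers of Schatten norms. By (F2) with $l=2U/\sqrt s$, their variances are at most $C\,\E\|R_0\|^2$ and $C\,\E\|R_0\|^6$, which are bounded. Chebyshev's inequality and \eqref{cmp} now show that, with probability at least $1-\alpha/5$, we have $\hat k\le\rank M$ and
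\begin{equation}\label{cmp2}
\big|s\hat\sigma_1^2-s\sigma^2-\|N\|_F^2\big|+|T(R)-T(N)|\le C(\hat k+1).
\end{equation}

\smallskip\noindent\textbf{Step III: The rank constraint.}
Since $\rank N\le k\le s/4$, the Cauchy--Schwarz inequality gives
\[
\frac{\|N\|_F^4}{2k}\le\Big(\frac1k-\frac2s\Big)\|N\|_F^4\le T(N)\le16\tau^4\rank M .
\]
The lower bound on $T(N)$, together with \eqref{cmp2} and $\hat k+1\le2k$, gives $|\hat\sigma_1^2-\sigma^2|\le\hat h_1$ for large $K_1$. The upper bound on $T(N)$ and \eqref{cmp2} give $|T(R)|+\hat k+1\le C(\rank M+1)$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
\begin{proof}
We may suppose that $Y_e$ is defined for all $e$, independently of $(\Omega_1,\Omega_2)$. Put
\[
r_j=m^{-2}\sum_{e\notin\Omega_j}(\hat M^{(j)}_e-M_e)^2 .
\]
As $\Omega_1$ and $\Omega_2$ are disjoint, $m^{-2}\|\hat M-M\|_F^2\le r_1+r_2$. For large $K_2,K_3,K_4$, each of the following five events has probability at least $1-\alpha/5$.
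\begin{enumerate}
\item The event of Proposition \ref{block}.
\item $|\hat\sigma_2^2-\sigma^2|\le\hat h_2$, if $w'\ge1$. This is Chebyshev's inequality.
\item $|\Omega_1\cup\Omega_2|\le n/2$. This count is binomial with mean $n/4$.
\item $\|Y^{(j)}-M\|\le\Lambda$ for $j=1,2$. Apply (F1) to $p(Y^{(j)}-M)$, with $v=p(a+U)^2$, and use $mp\ge(\log m)/8$.
\item $|\hat r(\sigma^2)-r_1-r_2|\le K_4/\sqrt n$. Given $\Omega_1$ and $(Y_e)_{e\in\Omega_1}$, the other entries belong to $\Omega_2$ independently with probability $p/(1-p)$. So the first of the two normalised sums in $\hat r(\sigma^2)$ has conditional mean $r_1$ and conditional variance at most $C/(pm^2)=8C/n$. The second sum is treated symmetrically, and Chebyshev's inequality applies.
\end{enumerate}
Suppose that all five occur. Then $|\hat r(\hat\sigma^2)-\hat r(\sigma^2)|\le4|\hat\sigma^2-\sigma^2|\le4\hat h$. The right-hand side of the inequality in \eqref{set} therefore lies between $r_1+r_2$ and $r_1+r_2+8\hat h+2K_4/\sqrt n$. In particular $M\in C_n$.

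Let $\rank M\le k_0$. By Weyl's inequality, the thresholded matrix has rank at most $k_0$. It lies within $2\Lambda$ of $M$ in operator norm, and clipping does not increase its Frobenius error. Hence $r_j\le8k_0\Lambda^2/m^2\le Ck_0m/n$. Also $\hat h\le C\min\{w'^{-1/2},\sqrt{kk_0/n}\}$. The size bound follows because $w'^{-1/2}\le w^{-1/2}+Cn^{-1/2}$ and $n^{-1/2}\le m/n$.
\end{proof}

\subsection{Proof of Proposition \ref{chaos}}
\begin{proof}
Each entry contains exactly one row, so $\partial I\neq\emptyset$ when $|I|$ is odd. For $A\subset V$ and $0\le t\le n$ put
\[
Z_t^\ell(A)=\sum_{I\subset[t],\ |I|=\ell,\ \partial I=A}\ \prod_{i\in I}\eta_i ,
\]
and let $J_t^\ell(A)$ be the number of terms in this sum. Then $Z^0_t(A)=J^0_t(A)=\mathbf 1\{A=\emptyset\}$, and for $\ell\ge1$,
\begin{equation}\label{rec}
Z_t^\ell(A)-Z_{t-1}^\ell(A)=\eta_tZ_{t-1}^{\ell-1}(A\triangle e_t),\qquad
J_t^\ell(A)-J_{t-1}^\ell(A)=J_{t-1}^{\ell-1}(A\triangle e_t).
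\end{equation}
So $Z^\ell(A)$ is a martingale with predictably bounded increments, to which Lemma \ref{bdg} applies.

For a uniform $\xi\in\{\pm1\}^V$ write $\xi_A=\prod_{x\in A}\xi_x$, and let $\|\cdot\|_{\xi,q}$ be the $L^q$ norm in $\xi$ alone. For each realisation of the entries, the quadratic polynomial $H(\xi)=\sum_{t\le n}\xi_{e_t}$ has $\|H\|_{\xi,2}^2=n+2W\le3n$. By (F3),
\begin{equation}\label{H}
\|H\|_{\xi,q}\le q\sqrt{3n}\qquad(q\ge2).
\end{equation}

\smallskip\noindent\textbf{Step I: The bound with $\ell$.}
Put $F_\ell(A)=\max_tZ_t^\ell(A)^2$ and $f_\ell(\xi)=\sum_AF_\ell(A)\xi_A$. This random polynomial has degree at most $2\ell$, and $f_0=1$. By \eqref{rec} and Lemma \ref{bdg} with $q=2$,
\[
\E F_\ell(A)^2\le C\,\E\Big(\sum_{t\le n}F_{\ell-1}(A\triangle e_t)\Big)^2 .
\]
The inner sum is the coefficient of $\xi_A$ in $Hf_{\ell-1}$. We sum over $A$ and use Parseval's identity, H\"older's inequality, \eqref{H} and (F3) to obtain
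\[
\E\|f_\ell\|_{\xi,2}^2\le C\,\E\|Hf_{\ell-1}\|_{\xi,2}^2
\le C\,\E\big[\|H\|_{\xi,2\ell+2}^2\|f_{\ell-1}\|_{\xi,2+2/\ell}^2\big]
\le C\ell^2n\,\E\|f_{\ell-1}\|_{\xi,2}^2 .
\]
In the last step (F3) costs only the factor $(1+2/\ell)^{2\ell}\le\exp(4)$. By induction, $\E Z_\ell^4\le\E\|f_\ell\|_{\xi,2}^2\le(C\ell^2n)^\ell$. Hence $\E Z_\ell^2\le(C\ell\sqrt n)^\ell$.

\smallskip\noindent\textbf{Step II: The bound with $\log m$.}
Put $\Gamma_\ell(A)=\max_tZ_t^\ell(A)^2/J_t^\ell(A)$, with $0/0=0$. Fix $\ell\ge1$ and $A$, and let $\Gamma'=\max_{e\in[m]^2}\Gamma_{\ell-1}(A\triangle e)$. By \eqref{rec},
\[
Z_{t-1}^{\ell-1}(A\triangle e_t)^2\le\Gamma'\big(J_t^\ell(A)-J_{t-1}^\ell(A)\big).
\]
The sequence $J_t^\ell(A)$ is predictable, nondecreasing and at most $2^n$. For $j=0,\dots,n$, let $X^j$ be the martingale that retains the increments of $Z^\ell(A)$ at the times when $J_t^\ell(A)\le2^j$. The squares of its predictable bounds sum to at most $2^j\Gamma'$. If $2^{j-1}<J_t^\ell(A)\le2^j$, then $Z_t^\ell(A)=X_t^j$. Therefore
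\[
\Gamma_\ell(A)\le\max_{0\le j\le n}2^{1-j}\max_t(X_t^j)^2 .
\]
Apply Lemma \ref{bdg}, and bound the $q$th powers of the maxima over $j$ and $e$ by sums. This gives
\[
\|\Gamma_\ell(A)\|_{L^q}\le Cq\big((n+1)m^2\big)^{1/q}\max_{A'\subset V}\|\Gamma_{\ell-1}(A')\|_{L^q}.
\]
Take $q=\log m$. Since $n\le m^2$ and $\Gamma_0\le1$, induction gives $\E\Gamma_\ell(\emptyset)\le(C\log m)^\ell$. On the other hand, for $\ell\ge2$ and every realisation, \eqref{H} gives
\[
J_n^\ell(\emptyset)\le\frac{\E_\xi H^\ell}{\ell!}\le\frac{(\ell\sqrt{3n})^\ell}{\ell!}\le(C\sqrt n)^\ell .
\]
As $Z_\ell^2\le\Gamma_\ell(\emptyset)J_n^\ell(\emptyset)$, we conclude that $\E Z_\ell^2\le(C\sqrt n\log m)^\ell$.

\smallskip\noindent\textbf{Step III: The term of order two.}
Let $u_e$ be the number of visits to $e$ after the first, so that $\sum_eu_e^2\le2w$. Let $X^e$ be the martingale that sums $\eta_t$ over those visits, and put $X_e^*=\max_t|X^e_t|$. Lemma \ref{bdg} gives $\E(X_e^*)^4\le C\,\E u_e^2$. Now $Z_2=\sum_t\eta_tZ_{t-1}^1(e_t)$. The factor $Z_{t-1}^1(e_t)$ vanishes at a first visit, and its modulus is otherwise at most $1+X_{e_t}^*$. Hence
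\[
\E Z_2^2\le\E\sum_eu_e(1+X_e^*)^2\le\E\sum_e\big(2u_e+u_e^2+(X_e^*)^4\big)\le Cw.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
After dividing all observations by $\min(a,U/2)$ we may assume $a\ge1$ and $U\ge2$. Fix a design in $\mathcal X(n,w)$ and a set $C_n$ that is honest for $\Theta(k)$ and has size $\delta$ at rank $k_0$. It suffices to bound $\delta$ below by each summand separately.

For $|x|\le1/2$ and $3/8\le v\le1/2$, define a law on $\{-1,0,1\}$ by
\[
P_{x,v}(\pm1)=\tfrac12(v+x^2\pm x),\qquad P_{x,v}(0)=1-v-x^2 .
\]
It has mean $x$ and variance $v$, and each atom has mass at least $1/16$. Call $(M,v)$ \emph{admissible} if $\|M\|_\infty\le1/2$ and $3/8\le v\le1/2$. For such a pair, let $\PP_{M,v}$ be the law of the seed and the data when measurements of entry $e$ have law $P_{M_e,v}$. This satisfies Assumption \ref{noise}. Whenever both sides are defined, and for $\varsigma=\pm1$, direct substitution gives
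\begin{equation}\label{affine}
P_{x+\lambda\varsigma,\,v-\lambda^2}(y)=P_{x,v}(y)+\lambda\varsigma\,g_x(y),\qquad g_x(\pm1)=x\pm\tfrac12,\quad g_x(0)=-2x .
\end{equation}
Note that $|g_x|\le1$ and $\sum_yg_x(y)=0$, and that $g_x$ does not depend on $\lambda$.

\smallskip\noindent\textbf{Step I: The estimation term.}
By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} there are at least $2^{mk_0/8}$ sign matrices of size $m\times k_0$ at pairwise Hamming distance at least $mk_0/8$. As in \cite{KLT}, place $\lfloor m/k_0\rfloor$ copies of each side by side, fill up with zeros and multiply by $\zeta$, where $\zeta^2=ck_0m/n\le1/4$. The resulting matrices lie in $\mathcal A(a,k_0)$ and have squared distances at least $m^2\zeta^2/4$.

The Kullback--Leibler divergence of $P_{x,1/2}$ from $P_{0,1/2}$ is at most $Cx^2$. By the chain rule, that of $\PP_{M,1/2}$ from $\PP_{0,1/2}$ is at most $Cn\zeta^2=Ccmk_0$ for each of these matrices, whatever the design. For small $c$, Fano's inequality shows that no rule identifies $M$ among them with average probability $1/3$ or more. If $\delta<\zeta^2/4$, choosing one that lies in $C_n$ succeeds with probability at least $1-2\alpha>1/3$. Hence $\delta\ge ck_0m/(4n)$.

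If $w>n$, then $w^{-1/2}\le m/n$ and the theorem follows. From now on $w\le n$.

\smallskip\noindent\textbf{Step II: Priors.}
Let $\pi_0,\pi_1$ be finitely supported probability measures on $[0,b]$, where
\begin{equation}\label{small}
0<b\le\frac1{800\log^2m},\qquad k\int x\,d\pi_\iota\le\frac1{800\log m}\quad(\iota=0,1).
\end{equation}
Draw $x_1,\dots,x_k$ from $\pi_\iota$ and $\xi^1,\dots,\xi^k$ uniformly from $\{\pm1\}^V$, all independently. Set
\[
M_e=\sum_{l=1}^k\sqrt{x_l}\,\xi^l_e,\qquad S=\sum_{l=1}^kx_l,\qquad v=\tfrac12-S .
\]
Each matrix $(\xi_e^l)_e$ has rank one. If $(M,v)$ is not admissible, replace it by $(0,1/2)$. Let $\bar\PP_\iota$ be the resulting mixture of the laws $\PP_{M,v}$.

Since $\exp(x/b)\le1+2x/b$ on $[0,b]$, we have $\E\exp(S/b)\le\exp(2\E S/b)$. So, except with probability $m^{-3}$,
\[
S\le2\E S+3b\log m\le(160\log m)^{-1}.
\]
Given such $x_l$, Hoeffding's inequality yields $\PP(|M_e|>1/4)\le2\exp(-1/(32S))\le2m^{-5}$. Thus, before any replacement,
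\begin{equation}\label{good}
\|M\|_\infty\le1/4\quad\text{and}\quad S\le1/16\qquad\text{with probability at least }1-3m^{-3}.
\end{equation}
This remains true if some $x_l$ are drawn from $\pi_0$ and the others from $\pi_1$, and if a term is omitted.

\smallskip\noindent\textbf{Step III: Changing one term at a time.}
Put $\mu_i=\int x^i\,d(\pi_1-\pi_0)$. We claim that, for an absolute constant $C_1\ge1$,
\begin{equation}\label{tv}
\TV(\bar\PP_0,\bar\PP_1)\le\frac3{m^2}+C_1k|\mu_1|\sqrt w+k\sum_{i\ge2}|\mu_i|\big(C_1\min(i,\log m)\sqrt n\big)^i .
\end{equation}
Pass from $\bar\PP_0$ to $\bar\PP_1$ in $k$ steps, changing the law of $x_l$ from $\pi_0$ to $\pi_1$ at step $l$. At that step, condition on the pair $(M',v')$ formed from the other $k-1$ terms, and suppose that it satisfies the bounds in \eqref{good}. Since $b\le1/16$, the pair stays admissible when term $l$ is added. Under $\PP_{M',v'}$ the variables
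\[
\eta_t=\frac{g_{M'_{e_t}}(Y_t)}{16\,P_{M'_{e_t},v'}(Y_t)}
\]
are martingale differences for $\mathcal F_t=\sigma(\omega,Y_1,\dots,Y_t)$, and $|\eta_t|\le1$. By \eqref{affine}, given $x_l=x$ and $\xi^l=\xi$, the seed and the data have density $\prod_t(1+16\sqrt x\,\xi_{e_t}\eta_t)$ with respect to $\PP_{M',v'}$. Averaging over $\xi$ leaves the finite sum
\[
\sum_{i\ge0}(256x)^iZ_{2i},
\]
in which the $Z_{2i}$ do not depend on $x$. The two conditional mixtures are therefore at distance at most $\sum_{i\ge1}256^i|\mu_i|(\E Z_{2i}^2)^{1/2}$. Proposition \ref{chaos} bounds this uniformly in $(M',v')$. Average over $(M',v')$, add $3m^{-3}$ for the exceptional event, and sum over the $k\le m$ steps. This proves \eqref{tv}.

\smallskip\noindent\textbf{Step IV: From priors to diameters.}
Put $\varepsilon=(1-3\alpha)/12$. Suppose that \eqref{small} holds and that, for some $x_0>0$ and $\rho^2=kx_0$,
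\begin{equation}\label{cond}
\pi_1([x_0,b])=1,\qquad k\pi_0((0,b])\le\varepsilon k_0,\qquad\int x\,d\pi_0\le\varepsilon x_0,\qquad\TV(\bar\PP_0,\bar\PP_1)\le\varepsilon .
\end{equation}
We show that $\delta\ge\rho^2/8$. Before replacement,
\[
m^{-2}\|M\|_F^2=S+2m^{-2}\sum_{l<l'}\sum_e\sqrt{x_lx_{l'}}\,\xi_e^l\xi_e^{l'} .
\]
The products of signs here are orthonormal. So, given the $x_l$, this quantity has mean $S$ and variance at most $2S^2/m^2$. Under $\pi_1$ we have $S\ge\rho^2$. Allowing for replacement, $\|M\|_F^2\ge m^2\rho^2/2$ then holds with probability at least $1-8m^{-2}-3m^{-3}\ge1-\varepsilon$. Under $\pi_0$, Markov's inequality gives $\rank M\le k_0$ and $\|M\|_F^2\le m^2\rho^2/8$ with probability at least $1-9\varepsilon$.

Let $\Psi=1$ if $C_n$ contains a matrix from the finite support of the second prior whose squared norm is at least $m^2\rho^2/2$, and let $\Psi=0$ otherwise. Honesty gives $\bar\PP_1(\Psi=0)\le\alpha+\varepsilon$. If $\delta<\rho^2/8$, honesty, the size bound and the triangle inequality give $\bar\PP_0(\Psi=1)\le2\alpha+9\varepsilon$. The two errors then sum to at most $1-2\varepsilon$, which contradicts $\TV(\bar\PP_0,\bar\PP_1)\le\varepsilon$.

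\smallskip\noindent\textbf{Step V: Proof of \eqref{low2}.}
If $k<\log^2m$ and $n\le m^2/\log^2m$, then $\sqrt{k/n}\le m/n$ and Step I suffices. So let $k\ge\log^2m$. For a small constant $\gamma$, take
\[
\rho^2=\gamma\min\{w^{-1/2},\sqrt{k/n}\},\qquad b=x_0=\rho^2/k,
\]
and let $\pi_0$ and $\pi_1$ be the point masses at $0$ and $x_0$. Since $\rho^2\le\gamma n^{-1/4}$, \eqref{small} holds. Moreover $x_0\sqrt n\le\gamma/\sqrt k\le\gamma/\log m$. In the $i$th term of \eqref{tv}, bound the minimum by $i$ in two factors and by $\log m$ in the others. This gives
\[
\TV(\bar\PP_0,\bar\PP_1)\le3m^{-2}+C_1\gamma+\sum_{i\ge2}i^2(C_1\gamma)^i\le\varepsilon
\]
for small $\gamma$. The other conditions in \eqref{cond} are immediate, so Step IV applies.

\smallskip\noindent\textbf{Step VI: Proof of \eqref{low1}.}
We match moments, following a method that goes back to \cite{LNS}. See \cite{WY} for the use of Chebyshev polynomials, \cite{CV} for sparse vectors with unknown variance, and \cite{TV} for singular values. The first moment is left unmatched, because the unknown variance absorbs it. Put
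\[
L=\lceil\log_2k_0\rceil+2,\qquad b=\frac1{2C_1\sqrt n\log m},\qquad
\rho^2=\gamma\min\Big\{\frac1{\sqrt w},\frac{b\sqrt{kk_0}}{L^2}\Big\},\qquad x_0=\frac{\rho^2}k .
\]
Then $x_0\le\gamma bL^{-2}\sqrt{k_0/k}<b/L^2$.

Let $\mathcal T$ be the Chebyshev polynomial of degree $L$, transplanted affinely to $[b/L^2,b]$. Let $y_0,\dots,y_L$ be its extremal points in that interval, and $q_0,\dots,q_L$ the Lagrange basis polynomials for these points. As $x_0$ lies to the left of the interval, the numbers $q_j(x_0)$ alternate in sign, and so do the values $\mathcal T(y_j)=\pm1$. Hence
\[
\sum_j|q_j(x_0)|=|\mathcal T(x_0)|\le|\mathcal T(0)|\le\Big(\frac{1+1/L}{1-1/L}\Big)^L\le9 .
\]
Let $\nu=\nu_+-\nu_-$ be the signed measure with mass $q_j(x_0)x_0^2/y_j^2$ at $y_j$. Lagrange interpolation gives $\int x^i\,d\nu=x_0^i$ for $2\le i\le L+2$. Furthermore,
\begin{equation}\label{nu}
\int x^2\,d|\nu|\le9x_0^2,\qquad\int x\,d|\nu|\le9\gamma x_0,\qquad\int d|\nu|\le9\gamma^2k_0/k .
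\end{equation}
Put $z=1+\int d\nu_-$. Let $\pi_1$ be $\nu_-/z$ plus mass $1/z$ at $x_0$. Let $\pi_0$ be $\nu_+/z$ plus the remaining mass at $0$.

For small $\gamma$, \eqref{nu} gives the first three conditions in \eqref{cond}, and also $\int x\,d\pi_\iota\le2x_0$. Since $\rho^2\le\gamma bk\le\gamma/\log m$, \eqref{small} holds. Finally, $|\mu_1|\le2x_0$, while $\mu_i=0$ for $2\le i\le L+2$ and $|\mu_i|\le10x_0^2b^{i-2}$ for larger $i$. By \eqref{tv},
\[
\TV(\bar\PP_0,\bar\PP_1)\le\frac3{m^2}+2C_1\gamma+\frac{10kx_0^2}{b^2}\sum_{i>L+2}2^{-i}
\le\frac3{m^2}+2C_1\gamma+10\gamma^2k_02^{-L}\le\varepsilon .
\]
Step IV gives $\delta\ge\rho^2/8$. Since $L\le C\log(2k_0)$, this completes the proof.
\end{proof}

\section{Auxiliary results}\label{sec:aux}
The following martingale inequality is classical. Since we need the growth of its constant in $q$, we include a proof by Burkholder's distribution function method \cite{Burk}.

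\begin{Lemma}\label{bdg}
Let $(X_t)_{t=0}^n$ be a martingale with $X_0=0$ and $|X_t-X_{t-1}|\le d_t$, where the $d_t$ are predictable and bounded. Then for $q\ge1$,
\[
\Big\|\max_tX_t^2\Big\|_{L^q}\le192\,q\,\Big\|\sum_td_t^2\Big\|_{L^q}.
\]
\end{Lemma}
\begin{proof}
Put $X^*=\max_t|X_t|$, $B_t=\sum_{i\le t}d_i^2$ and $\kappa=1/(24q)$. Fix $x>0$, and let $t_0$ be the first time at which $|X_t|>x$. Let $X'$ be the martingale that retains the increments of $X$ at the times $t>t_0$ with $B_t\le\kappa x^2$. On $\{X^*>2x,\ B_n\le\kappa x^2\}$ we have $|X_{t_0}|\le3x/2$, so $\max_t|X'_t|\ge x/2$.

The increments of $X'$ have predictable bounds $d_t'$ with $\sum_td_t'^2\le\kappa x^2$. By Hoeffding's lemma, $\exp(\lambda X'_t-\frac12\lambda^2\sum_{i\le t}d_i'^2)$ is a supermartingale for every real $\lambda$. The maximal inequality, applied conditionally at time $t_0$, bounds the conditional probability of $\max_t|X'_t|\ge x/2$ by $2\exp(-1/(8\kappa))=2\exp(-3q)$. Thus
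\[
\PP(X^*>2x)\le2\exp(-3q)\,\PP(X^*>x)+\PP(B_n>\kappa x^2).
\]
Integrate against $d(x^{2q})$ and use $2\exp(-3q)\le4^{-q}/2$. This gives $\E(X^*)^{2q}\le2(96q)^q\,\E B_n^q$.
\end{proof}

\end{document}
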